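\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Lower Bounds for Converting Single-Vehicle Navigation Algorithms to Fleets under Dependent Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any algorithm that learns energy efficient routes for one vehicle can be run on a synchronous fleet of $K$ vehicles, with additional regret $K|\cP|$, where $\cP$ is the set of routes. This term can be exponential in the size of the road network. We show that it cannot be removed when edge weights are dependent, even though every traversed edge is observed. Our lower bounds hold on any acyclic network, after a padding that multiplies the number of routes by five. For sufficiently long horizons $T$, the term $K|\cP|$ is optimal up to a constant, already for binary weights. We then allow the single-vehicle regret to be multiplied by a fixed $\lambda>1$. No additive term is needed if $K\le\lambda$. If $K>\lambda$ and $\min\{T,|\cP|\}$ is large, the term is $\Omega(\sqrt{K\min\{T,|\cP|\}})$. We prove this for arbitrary conversions, using weights with Gaussian marginals, and for black-box conversions with a bounded number of calls, using binary weights. For $K\le\min\{T,|\cP|\}$, a black-box conversion attains this bound up to a factor polynomial in the number of edges.
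\end{abstract}

\section{Introduction}

An electric vehicle can measure the energy it uses on each road segment, and so improve its choice of route from trip to trip. A fleet gathers measurements faster than one vehicle. However, vehicles that drive at the same time cannot react to each other's observations. An operator with a good learning algorithm for one vehicle would therefore like a general way of carrying its performance over to a fleet.

{\AA}kerblom, Chen and Haghir Chehreghani \cite{akerblom} model this task as a combinatorial semi-bandit and give two guarantees for $K$ synchronous vehicles. Their Theorem 2 uses the queue-based reduction QPM-D \cite{joulani}, which accepts any base algorithm. It bounds the fleet regret over $T$ time steps by
\begin{equation}\label{eq:source}
\mathcal{O}\big(\Reg(TK)+K|\cP|\big),
\end{equation}
where $\Reg(TK)$ is the regret of one vehicle making all $TK$ trips. Since $|\cP|$ may be exponential in the number of edges, they also analyze one particular algorithm, Thompson Sampling with independent Gaussian edges, and obtain a polynomial bound (their Theorem 3). They note that congestion can make nearby segments dependent, and their experiments include correlated edges.

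QPM-D treats routes as unrelated arms and ignores the edges they share. One might therefore expect a better reduction to turn $|\cP|$ in Eq.~\ref{eq:source} into a polynomial. We show that this is easy for independent edges and impossible for dependent ones. It remains impossible when the single-vehicle regret may be multiplied by a fixed factor below $K$. The factor $K$ itself is achieved by letting the whole fleet follow one vehicle.

\subsection{Related Work}

The closest result is Theorem 6 of Joulani, Gy\"orgy and Szepesv\'ari \cite{joulani}. It states that QPM-D adds at most $\sum_a\Delta_a\E[G_a]$ to the expected regret of its base algorithm, where $\Delta_a$ is the gap of arm $a$ and $G_a$ is its largest number of outstanding observations. Mandel et al.\ \cite{mandel} let a heuristic act while the base algorithm waits. Yang et al.\ \cite{yang} handle large action sets, for base algorithms that already work in few batches.

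A second line of work gives worst-case guarantees for specific algorithms. For stochastic multi-armed and linear bandits, delay then costs an additive term that is at most polynomial in the dimension \cite{lancewicki,howson,vakili,schlisselberg}. Lower bounds for batched bandits \cite{perchet,gao} also concern worst-case regret. Semi-bandits with dependent weights have polynomial worst-case regret as well \cite{kveton}. These results do not compare a fleet with a given algorithm in each environment, as Eq.~\ref{eq:source} does. We know of no earlier lower bound for that comparison which is superpolynomial in the number of edges.

Our proofs borrow several ideas. Pointer chasing is a classical way to force many rounds of interaction \cite{nisan}, also in statistical problems \cite{joseph}. We place pointers on routes by additive secret sharing. The proof for binary weights adapts two devices from cryptography: a verifier that defeats rewinding by hashing its history \cite{goldreich}, and the sequential nature of hash chains \cite{mahmoody}. Our upper bound combines the queues of \cite{joulani,mandel} with geometrically growing batches (see, e.g., \cite{karbasi,guha}) and phased elimination \cite{lattimore}.

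\subsection{Our Contributions}

We study guarantees of the form ``fleet regret $\le\lambda\cdot$ single-vehicle regret $+\,\Gamma$''. Table~\ref{tbl:results} gives the smallest possible $\Gamma$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Factor & Smallest additive term & Conditions\\
\midrule
$\lambda=1$ & $\Theta(K|\cP|)$ & $K\ge2$, $T$ sufficiently large\\
fixed $\lambda\in(1,K)$ & $\sqrt{K\min\{T,|\cP|\}}$, up to $\mathrm{poly}(|\cE|)$ factors & $\min\{T,|\cP|\}$ large and at least $K$\\
$\lambda\ge K$ & $0$ & none\\
\bottomrule
\end{tabular}
\caption{Results for dependent edges on the padded networks of Section~\ref{sec:padding}, with edge set $\cE$.}\label{tbl:results}
\end{table}

First, we show that QPM-D is optimal up to a constant for $\lambda=1$, even with binary weights and two vehicles (Theorem~\ref{thm:exact}). Second, we show that a fixed factor below $K$ still leaves an exponential term (Theorem~\ref{thm:gauss}). Here every edge is Gaussian, any three edges are independent, and edge sets without a common vertex are independent. Both theorems apply even to the Bayes-optimal fleet policy.

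The weights in Theorem~\ref{thm:gauss} are not jointly Gaussian, and they carry information in very fine digits. Our third result removes the need for precision. With one bit per edge, the same bound holds for black-box reductions with a bounded number of calls, even if they rewind the base algorithm and feed it invented observations (Theorem~\ref{thm:binary}). Finally, Theorem~\ref{thm:upper} shows that the square root is the correct order.

The hard environments are artificial. They limit what a general reduction can promise, and they do not conflict with the analysis of Thompson Sampling in \cite{akerblom}.

\section{Energy Consumption Model}

We first describe the learning problem, and then the networks used in the lower bounds. The main symbols are collected in Appendix~\ref{sec:notation}.

\subsection{Setup of the Model}

A road network is a directed acyclic graph $\cG$ with a source, a target and edge set $\cE$. A \emph{route} is a path from the source to the target, and every edge lies on some route. Note that no route contains all the edges of another.

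An \emph{environment} $\nu$ is a distribution on $\mathbb{R}^{\cE}$ with mean $\theta$. Every trip draws an independent $X\sim\nu$, and a vehicle on route $p$ observes the readings $(X_e)_{e\in p}$. The regret of the trip is the gap
\[
\Delta_p:=\sum_{e\in p}\theta_e-\min_{p'\in\cP}\sum_{e\in p'}\theta_e .
\]
We assume throughout that $\Delta_p\le1$ and that each $X_e-\theta_e$ is $1$-subgaussian. The coordinates of $X$ may be dependent. An environment is \emph{binary} if $X\in\{-1,1\}^{\cE}$.

A \emph{base algorithm} $\A$ makes $TK$ trips and observes each before choosing the next. A \emph{fleet policy} $\pi$ chooses $K$ routes in each of $T$ rounds, and observes them when the round ends. Their expected total regrets are $\Reg_1(\A,\nu)$ and $\Reg_K(\pi,\nu)$. We order the trips of a fleet by round, and then by vehicle.

A \emph{reduction} assigns a fleet policy $\pi^{\A}$ to every $\A$. It has \emph{guarantee} $(\lambda,\Gamma)$ on a class of environments if
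\[
\Reg_K(\pi^{\A},\nu)\le\lambda\,\Reg_1(\A,\nu)+\Gamma
\]
for all $\A$ and all $\nu$ in the class. QPM-D has guarantee $(1,K|\cP|)$. Letting all vehicles copy one vehicle that runs $\A$ gives $(K,0)$.

Once its random seed is fixed, $\A$ maps histories to routes. A \emph{$Q$-call reduction} accesses $\A$ only by evaluating this map, at most $Q$ times, on histories of its own choosing. Its computation is otherwise unrestricted. QPM-D is a $TK$-call reduction.

\subsection{Padded Road Networks}\label{sec:padding}

Take any network, possibly with parallel edges, whose route set $\cP_0$ has at least two elements. We call it the \emph{core}. Its \emph{$\ell$-padding} is built in three steps.
\begin{enumerate}
\item Put a \emph{junction} of five parallel edges, numbered $0,\dots,4$, in front of the core.
\item Replace every edge by a \emph{road} of four consecutive edges.
\item Put an \emph{access path} of $\ell$ edges in front of the junction.
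\end{enumerate}
A route now consists of a junction road and a core route, so $|\cP|=5|\cP_0|$.

For example, let the core be $m$ pairs of parallel edges in series. Then $|\cE|=8m+20+\ell$ and $|\cP|=5\cdot2^m$, which is exponential in $|\cE|$ when $\ell=\mathcal{O}(m)$. All routes in this example have equal length, so binary weights can be shifted to positive values without changing any gap.

In our constructions, the first edge of each junction road is independent of all other edges. We call its mean the \emph{price} of the road. Every other edge outside the access path has mean zero, so gaps are differences of prices. Edges that a construction does not mention carry independent uniform signs, or independent standard Gaussians in Section~\ref{sec:gauss}.

\begin{lemma}\label{lem:price}
Consider two experiments that differ only in their prices. Suppose that prices lie in $[0,1/2]$ and change by at most $\delta$, and that their readings are signs or unit-variance Gaussians. Stop the fleet at a time by which it has received at most $N$ readings of changed prices. Then the probability of any event determined by the hidden parameters and the stopped history changes by at most $\delta\sqrt N$.
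\end{lemma}

\begin{proof}
Each such reading contributes Kullback--Leibler divergence at most $4\delta^2/3$, and all other observations contribute zero. Apply the chain rule and Pinsker's inequality.
\end{proof}

\section{Multi-Agent Learning with Queued Feedback}

We begin with the upper bounds, which show what the lower bounds have to overcome.

\subsection{Queues for Independent Edges}

For independent edges, a simple adaptation of QPM-D avoids the exponential term.

\begin{proposition}\label{prop:indep}
There is a $TK$-call reduction with guarantee $(1,(K-1)|\cE|)$ on environments with mutually independent edges.
\end{proposition}

\begin{proof}
Keep a queue of readings for each edge, and a list of routes to be driven. Initially the list holds, for each edge, $K-1$ copies of a route through that edge. Append every request of $\A$ to the list, and answer it from the queues as soon as all its edges have a reading. In each round, advance $\A$ until it is blocked, then remove and drive the first $K$ routes of the list.

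If $\A$ is blocked at $e$, the trips driven through $e$ are as many as the answered requests through $e$. At least $K$ more routes through $e$ have been listed, so the list is long enough. By independence, $\A$ experiences the beginning of a genuine run. Each answer uses a reading of an edge leaving the source, so $\A$ makes at most $TK$ requests. Every trip is either one of these requests or one of the $(K-1)|\cE|$ initial entries.
\end{proof}

\subsection{Queues with Spare Vehicles}

With dependent edges, readings from different trips cannot be combined in this way. Algorithm~\ref{alg:spare} keeps one queue per route, but sends only a few vehicles along a route that has rarely been requested. The other vehicles run an elimination procedure, described in Lemma~\ref{lem:elim}.

\begin{algorithm}[h]
\caption{Queued feedback with spare vehicles}\label{alg:spare}
\begin{algorithmic}[1]
\Require Base algorithm $\A$, parameter $\epsilon\in(0,1]$.
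\For{$b\leftarrow1,\dots,T$}
\While{the queue of the route $p$ requested by $\A$ is non-empty}
\State Move its oldest observation to $\A$, and obtain the next request $p$.
\EndWhile
\State $V\leftarrow$ the number of observations of $p$ given to $\A$ so far.
\State Send $\min\{K,1+\lfloor\epsilon V\rfloor\}$ vehicles along $p$, and queue their observations.
\State Assign the remaining \emph{spare} vehicles to the elimination procedure.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret analysis}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1]$ and $W:=K\min\{T,\ |\cP|(1+3\epsilon^{-1}\log K)\}$. On every network, Algorithm~\ref{alg:spare} is a $TK$-call reduction with guarantee $(1+\epsilon,\Gamma)$, where
\[
\Gamma=\mathcal{O}\Big(K+|\cE|\sqrt{W\log(2|\cP|W)}\Big).
\]
\end{theorem}

We first bound the regret of the spare vehicles.

\begin{lemma}\label{lem:elim}
If there are at most $W$ spare trips, they can be chosen to have expected total regret $\mathcal{O}(K+|\cE|\sqrt{W\log(2|\cP|W)})$.
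\end{lemma}

\begin{proof}
Initially all routes are active. In phase $j=1,2,\dots$, let $N_j:=\lceil2|\cE|4^j\log(2|\cP|W^2)\rceil$. For each edge $e$ on an active route, drive an active route through $e$ exactly $N_j$ times, and estimate $\theta_e$ from these trips alone. Spare vehicles left over in the last round of the phase take any active route. Then deactivate each route whose estimated cost exceeds the smallest active estimate by more than $2^{1-j}$.

Different edges are estimated from different trips. The error for a route is thus subgaussian with variance proxy $|\cE|/N_j$, and its absolute value exceeds $2^{-j}$ with probability at most $1/(|\cP|W^2)$. There are at most $W$ phases. With probability at least $1-1/W$, the optimal route therefore stays active and all gaps in phase $j$ are at most $2^{3-j}$. The expected regret is at most
\[
1+\sum_{j\ge1}2^{3-j}\big(K+\min\{W,|\cE|N_j\}\big).
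\]
Splitting this sum where $|\cE|N_j$ passes $W$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As in \cite{joulani}, draw in advance an i.i.d.\ sequence of observations for the queue of each route. The simulated run of $\A$ is then the beginning of a genuine run of length $TK$. After the last order for $p$, at most $V+1+\epsilon V$ trips have been ordered for $p$, while $\A$ has requested it $V+1$ times. Hence the ordered trips have expected regret at most $(1+\epsilon)\Reg_1(\A,\nu)$.

An order for $p$ leaves spare vehicles only if $1+\epsilon V<K$. Since $1+\lfloor x\rfloor\ge(1+x)/2$, each such order multiplies $1+\epsilon V$ by at least $1+\epsilon/2$ before the next order for $p$. This happens at most $1+3\epsilon^{-1}\log K$ times per route. So there are at most $W$ spare trips, and Lemma~\ref{lem:elim} applies.
\end{proof}

\section{Lower Bound without a Multiplicative Loss}

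We now show that for $\lambda=1$, QPM-D can be improved by at most a constant factor.

\begin{theorem}\label{thm:exact}
Consider the $\ell$-padding of any core, with $\ell\ge\log_2(|\cP_0|+1)$, and let $K\ge2$. For every sufficiently large $T$, there are a prior over binary environments $\nu$ and a base algorithm $\A$ such that every fleet policy $\pi$ satisfies
\[
\E\,\Reg_K(\pi,\nu)\ge\E\,\Reg_1(\A,\nu)+10^{-4}K\lfloor|\cP_0|/2\rfloor .
\]
\end{theorem}

The best junction road will be revealed by a long chain of rare observations on expensive routes. A fleet that assigns few vehicles to the chain pays for waiting. A fleet that assigns many pays for duplicate observations.

\subsection{Construction of the Environment}

Set
\[
L:=\lfloor|\cP_0|/2\rfloor,\qquad\rho:=\frac1{LK^2},\qquad N:=\Big\lceil\frac L{8\rho}\Big\rceil,\qquad\delta:=\frac1{24\sqrt N},\qquad\delta':=T^{-2/3},
\]
where $T\ge8$. Choose $2L$ distinct routes through junction road $0$. Call them \emph{cells}, and label them $(i,u)$, with layer $i\in[L]$ and $u\in\{0,1\}$.

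Let $u_1=0$. The prior draws independent uniform bits $u_2,\dots,u_{L+1}$ and independent uniform $y_1,\dots,y_L\in\mathbb{F}_2^2$. The cell $(i,u_i)$ is \emph{true}, and its content is $(u_{i+1},y_i)\in\mathbb{F}_2^3$. The other cells are \emph{false} and have content $0$. Put $(S_1,S_2):=\sum_iy_i$. Junction road $0$ has price $1/2$. Label the other four roads by $(a_1,a_2)\in\mathbb{F}_2^2$, and give them prices
\[
\delta\,\mathbf{1}\{a_1\ne S_1\}+\delta'\,\mathbf{1}\{a_2\ne S_2\}.
\]

On each trip at most one cell is \emph{active}, each with probability $\rho$. The access path displays its label, or the fact that there is none. The last three edges of every road display a vector in $\mathbb{F}_2^3$, written as signs. These vectors are independent and uniform, except that they are conditioned to sum to the content of the active cell along that cell. A cell has at least two roads, so each vector is uniform and these edges have mean zero.

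Call a trip a \emph{probe} if it drives a cell, and \emph{idle} otherwise. A \emph{hit} is a probe of the active cell. A hit reveals the content of that cell. Any other trip misses a road of the active cell, if there is one, and sees independent uniform vectors.

The base algorithm probes $(1,u_1)$ until it scores a hit, then probes $(2,u_2)$, and so on. After $L$ hits it takes road $(S_1,S_2)$. Its regret is at most $L/(2\rho)$.

\subsection{Regret analysis}

Let $c:=10^{-4}$. Suppose, for a contradiction, that a fleet policy satisfies
\begin{equation}\label{eq:contra}
\E\,\Reg_K(\pi,\nu)<\frac L{2\rho}+cLK .
\end{equation}
The right side is at most $L/\rho=L^2K^2$. Let $\tau$ be the first round by the end of which all true cells have been hit, with $\tau=\infty$ if there is none. A hit is \emph{wasted} unless it is the first hit of a true cell. Let $D$ count the wasted hits. Let $M$ count the idle trips that do not use a road with $a_1=S_1$.

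\begin{lemma}\label{lem:budget}
If $T$ is sufficiently large in terms of $L$ and $K$, then Eq.~\ref{eq:contra} implies $\Pr\{\tau>T\}\le c\rho K$ and
\begin{equation}\label{eq:budget}
\frac{\E D}{2\rho}+\delta\,\E M\le2cLK .
\end{equation}
\end{lemma}

\begin{proof}
First replace $\delta'$ by $0$, and condition on the history and on the bits $u_i$. If $\tau>T$, some $y_i$ is unread, so $S_2$ is uniform. With conditional probability at least $1/2$, at least half of all trips then fail to use a road with $a_2=S_2$. In the original experiment, each such trip costs at least $\delta'$. Two applications of Lemma~\ref{lem:price} give
\[
\frac L\rho\ge\frac{\delta'TK}2\Big(\frac12\Pr\{\tau>T\}-\frac32\delta'\sqrt{TK}\Big).
\]
As $\delta'T\to\infty$ and $\delta'\sqrt T\to0$, the first claim follows, uniformly over policies.

Every probe costs $1/2$ and is a hit with probability $\rho$. The expected number of hits is at least $L\Pr\{\tau\le T\}+\E D$. The expected regret is therefore at least
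\[
\frac{L(1-c\rho K)+\E D}{2\rho}+\delta\,\E M .
\]
Comparing this with Eq.~\ref{eq:contra} proves Eq.~\ref{eq:budget}.
\end{proof}

Let $k_b$ be the number of probes in round $b$. The next lemma shows that many probes must be simultaneous.

\begin{lemma}\label{lem:crowd}
Under the hypotheses of Lemma~\ref{lem:budget}, with probability at least $0.49$ we have $\tau\le T$ and $\sum_{b\le\tau}\binom{k_b}2\ge LK/(64\rho)$.
\end{lemma}

\begin{proof}
Let $I$ be the event that at least $N$ idle trips occur in rounds $b\le\min\{\tau,T\}$. Stop the fleet once it has chosen the routes for the round containing its $N$th idle trip, or at the horizon if there is no such trip. On $I$, some true cell has not been hit at this time. If $\delta$ is replaced by $0$, then $S_1$ is conditionally uniform. With conditional probability at least $1/2$, at least half of the first $N$ idle trips are then counted by $M$. Lemma~\ref{lem:price} and Eq.~\ref{eq:budget} give
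\[
2cLK\ge\frac{\delta N}2\Big(\frac12\Pr\{I\}-\frac1{16}\Big).
\]
Since $\delta N/2\ge LK/(48\sqrt8)$, we obtain $\Pr\{I\}\le1/4$.

By Markov's inequality, the first $\lfloor L/(4\rho)\rfloor$ probes contain $L$ hits with probability at most $1/4$. Thus, with probability at least $1/2-c\rho K\ge0.49$, we have $\tau\le T$, and the rounds up to $\tau$ contain more than $L/(4\rho)$ probes and fewer than $L/(8\rho)$ idle trips.

A round with $k_b\le K/2$ has at least as many idle trips as probes. On the event just described, more than $L/(8\rho)$ probes therefore lie in rounds with $k_b>K/2$. In those rounds $k_b-1\ge K/4$, so $\binom{k_b}2\ge k_bK/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
At the start of a round $b\le\tau$, the \emph{frontier} is the first true cell that has not been hit. The round is \emph{regular} if it has no hit, or has exactly one hit and that hit is on the frontier. Let $J$ be the event that some round $b\le\min\{\tau,T\}$ is irregular.

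Consider the first irregular round, and let $j$ be the layer of its frontier. Before this round, only true cells in layers below $j$ have been hit. Hence $u_{j+1},\dots,u_L$ are uniform given the earlier history and the routes and active cells of this round. If a cell beyond layer $j$ is hit, it is false with probability $1/2$. Otherwise the round hits a false cell, hits an earlier true cell, or hits the frontier twice. In all cases a hit is wasted with probability at least $1/2$. By Eq.~\ref{eq:budget},
\begin{equation}\label{eq:J}
\Pr\{J\}\le2\,\E D\le8c\rho LK\le4c .
\end{equation}

On the other hand, round $b$ has exactly two hits with conditional probability at least $\binom{k_b}2\rho^2(1-\rho)^K\ge\binom{k_b}2\rho^2/2$. Sum this over the rounds $b\le\min\{\tau,T\}$, up to and including the first irregular one. By Eq.~\ref{eq:J}, with probability at least $1/4$ the event of Lemma~\ref{lem:crowd} occurs and $J$ does not. Therefore
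\[
\Pr\{J\}\ge\frac{\rho^2}2\cdot\frac14\cdot\frac{LK}{64\rho}=\frac{\rho LK}{512}.
\]
This contradicts Eq.~\ref{eq:J}, because $8c<1/512$.
\end{proof}

\section{Lower Bounds with a Multiplicative Loss}

The excess regret in the previous section is a small fraction of the regret of $\A$. To defeat a factor $\lambda>1$, we need environments where the fleet learns almost nothing useful for a long time, although it makes more than $\lambda$ times as many trips as one vehicle needs.

In both theorems below, the network is the $\ell$-padding of any core, and
\[
n:=\min\{T,|\cP_0|\}.
\]
The positive constants $c_\lambda$ and $n_\lambda$ depend only on $\lambda\ge1$.

\begin{theorem}\label{thm:gauss}
Let $K>\lambda$, $n\ge n_\lambda$ and $\ell\ge0$. There are a prior over environments $\nu$ and a base algorithm $\A$ such that every fleet policy $\pi$ satisfies
\[
\E\,\Reg_K(\pi,\nu)\ge\lambda\,\E\,\Reg_1(\A,\nu)+c_\lambda\sqrt{Kn}.
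\]
In each of these environments, $X_e\sim\mathcal{N}(\theta_e,1)$ for all $e$, any three edges are independent, and any two edge sets without a common vertex are independent.
\end{theorem}

\begin{theorem}\label{thm:binary}
Let $K>\lambda$, $n\ge n_\lambda$, $1\le Q\le2^{n^{1/3}}$ and $\ell\ge\log_2(n^3Q)+3$. Every $Q$-call reduction with guarantee $(\lambda,\Gamma)$ on binary environments has $\Gamma\ge c_\lambda\sqrt{Kn}$.
\end{theorem}

In the example of Section~\ref{sec:padding}, take $T=2^m$ and $\lambda<K\le T$. Any number of calls polynomial in $TK$ is covered with $\ell=\mathcal{O}(m)$. For large $m$, Theorem~\ref{thm:binary} then gives $\Gamma\ge2^{\Omega(|\cE|)}$.

The two proofs use the same parameters. Let $k:=\lfloor\lambda\rfloor+1\le K$ and $\rho:=k/K$. Since $\lambda<k$, we can fix $\eta\in(0,1/10)$ with
\[
\gamma:=(1-3\eta)\Big(\frac45-2\eta\Big)-\frac{4\lambda}{5k(1-\eta)}>0 .
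\]
Next fix $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
k\alpha\le\eta^3/4\qquad\text{and}\qquad(k\alpha)^\eta\le\frac1{12(1+k)} .
\end{equation}
Put $L:=\lfloor\alpha n\rfloor$, $B:=\lfloor(1-2\eta)L\rfloor$ and $\delta:=\eta/\sqrt{KB}$. For large $n$ we have $(1-3\eta)L\le B\le T$.

We select $n$ core routes and identify them with $\mathbb{Z}_n$. A uniform hidden parameter $S\in\mathbb{Z}_5$ names the junction road with price $0$. The other four roads have price $\delta$. It then suffices to keep $S$ hidden from the fleet for $B$ rounds.

\begin{lemma}\label{lem:wait}
Suppose that the following hold.
\begin{enumerate}
\item[(a)] The base algorithm uses road $0$ for a number of trips that is independent of $S$ and has mean at most $L/(\rho(1-\eta))$. It uses road $S$ afterwards.
\item[(b)] When all prices are set to zero, each trip in the first $B$ rounds of the fleet uses road $S$ with probability at most $1/5+\eta$.
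\end{enumerate}
Then $\E\,\Reg_K-\lambda\,\E\,\Reg_1\ge\gamma\eta\sqrt{KL}\ge c_\lambda\sqrt{Kn}$.
\end{lemma}

\begin{proof}
By (a), $\E\,\Reg_1\le\frac45\,\delta KL/(k(1-\eta))$. By (b) and Lemma~\ref{lem:price}, each of the first $KB$ trips misses road $S$ with probability at least $4/5-2\eta$. Hence $\E\,\Reg_K\ge\delta KB(4/5-2\eta)$. The difference is at least $\gamma\delta KL$, and $\delta\ge\eta/\sqrt{KL}$.
\end{proof}

\subsection{Edge Weights with Gaussian Marginals}\label{sec:gauss}

The prior gives each $p\in\mathbb{Z}_n$ a \emph{table} of independent uniform entries
\[
x_p(i,j)\in\mathbb{Z}_n\quad(1\le i<j\le L),\qquad y_p(i)\in\mathbb{Z}_5\quad(1\le i\le L).
\]
The tables determine a chain of routes and the best road:
\begin{equation}\label{eq:chain}
p_1:=0,\qquad p_j:=\sum_{i<j}x_{p_i}(i,j),\qquad S:=\sum_{i=1}^Ly_{p_i}(i).
\end{equation}

Encode the possible tables, and one blank symbol, as elements of a group $\mathbb{Z}_q$. On each trip, do the following independently for every $p\in\mathbb{Z}_n$. Let the \emph{message} of $p$ be its table with probability $\rho$, and blank otherwise. Give every core edge a uniform \emph{share} in $\mathbb{Z}_q$, conditioned only on the shares along $p$ summing to this message.

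Each core edge $e$ now holds $n$ shares. Read them as the digits of a uniform integer $Y_e\in\{0,\dots,q^n-1\}$, and set
\[
X_e:=\Phi^{-1}\big((Y_e+U_e)/q^n\big),
\]
where the $U_e$ are independent and uniform on $(0,1)$, and $\Phi$ is the standard Gaussian distribution function. Then $X_e\sim\mathcal{N}(0,1)$, and $X_e$ determines $Y_e$.

On any edge set that does not contain all of $p$, the shares for $p$ are independent and uniform, whatever the message. So a trip learns the message of its own core route and nothing about the other messages. Core routes have at least four edges, so any three edges are independent. If two vertex-disjoint edge sets together contain $p$, then one of them contains $p$, because $p$ is connected. Such sets are therefore independent too.

\subsubsection{Regret analysis}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For $i=1,\dots,L$, the base algorithm drives road $0$ and core route $p_i$ until it receives a non-blank message. By Eq.~\ref{eq:chain}, it can then compute $p_{i+1}$, and finally $S$. Its search takes a sum of $L$ geometric times with mean $1/\rho$, independent of the tables. This gives condition (a) of Lemma~\ref{lem:wait}.

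For (b), set all prices to zero. Let $\mathcal{D}_b$ be the set of routes whose tables have been read by the end of round $b$. Let $f_b$ be the least $i$ with $p_i\notin\mathcal{D}_b$, or $L+1$ if there is none. Thus $f_0=1$. The history determines $f_b$ and the chain up to that position.

Condition on the history before round $b$, on the routes of round $b$, and on which of its trips receive a table. This determines $\mathcal{D}_b$, while the tables outside $\mathcal{D}_{b-1}$ remain independent and uniform. Suppose that $f:=f_{b-1}\le L$. Fix all table entries except $x_{p_f}(f,j)$ for $j>f$, and $y_{p_f}(f)$. Eq.~\ref{eq:chain} maps these entries to $(p_{f+1},\dots,p_L,S)$ by a triangular bijection, so the latter vector is uniform. It follows that each trip of round $b$ uses road $S$ with conditional probability $1/5$. It also follows that $Z_b:=\max\{f_b-f_{b-1}-1,0\}$ has conditional mean at most $\sum_{j\ge1}(|\mathcal{D}_b|/n)^j$. This sum is at most $\eta^2$ when $|\mathcal{D}_b|\le\eta^2n/2$.

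We have $\E|\mathcal{D}_B|\le\rho KB\le k\alpha n$. By Eq.~\ref{eq:alpha} and Markov's inequality, $|\mathcal{D}_B|>\eta^2n/2$ has probability at most $\eta/2$. Moreover, $f_B=L+1$ requires $\sum_{b\le B}Z_b\ge L-B\ge2\eta L$. Applying Markov's inequality to $\sum_{b\le B}Z_b\mathbf{1}\{|\mathcal{D}_b|\le\eta^2n/2\}$ gives
\[
\Pr\{f_B=L+1\}\le\frac\eta2+\frac{\eta^2B}{2\eta L}\le\eta .
\]
Hence (b) holds, and Lemma~\ref{lem:wait} completes the proof.
\end{proof}

\subsection{Binary Edge Weights}

A binary weight vector has only $|\cE|$ bits, so it cannot hold a separate table for each of exponentially many routes. We instead let the chain arise from the fresh randomness of the trips. The environment serves to make observations hard to invent.

Let $R:=2^{\lceil\log_2(n^3Q)\rceil}$, and call the elements of $[R]$ \emph{traffic states}. Besides $S$, draw the following hidden parameters independently:
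\begin{itemize}
\item a uniform sign $g(r,e)$ for every state $r$ and core edge $e$;
\item a uniform route $H(v)\in\mathbb{Z}_n$ for every sequence $v$ of fewer than $L$ states.
\end{itemize}
On each trip, the access path displays three independent values: a uniform state $r$, a uniform sign $s$, and a flag that is raised with probability $\rho$. On a flagged trip, core edge $e$ reads $s\,g(r,e)$. On other trips, the core edges read independent uniform signs. All core edges thus have mean zero.

The base algorithm depends on $(g,H,S)$. This is legitimate, since a guarantee must hold for every pair $(\A,\nu)$. It scans its history and \emph{keeps} each flagged entry whose state it has not kept before, until it has $L$ entries. Let their states be $r_1,\dots,r_j$.
\begin{itemize}
\item If $j<L$, it drives road $0$ and core route $H(r_1,\dots,r_j)$.
\item If $j=L$, it performs a \emph{test}. The test passes if, for every $i$, the $i$th kept entry has core route $H(r_1,\dots,r_{i-1})$ and core readings $s_i\,g(r_i,e)$, where $s_i$ is the sign in that entry. The algorithm takes road $S$ if the test passes and road $0$ otherwise, followed by a fixed core route.
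\end{itemize}
Each call by a reduction is therefore either one evaluation of $H$ or one test.

\subsubsection{Regret analysis}

Consider the first $B$ rounds of the \emph{blind experiment}, in which all prices are zero and every test is answered as if it had failed. We show that the reduction is unlikely to submit a test that would have passed.

A \emph{collision} occurs if the state of a flagged trip was already the state of an earlier flagged trip, or appeared in an earlier argument of $H$. The expected number of flagged trips is $kB\le n$, and the arguments of $H$ contain at most $QL$ states. Hence
\begin{equation}\label{eq:collision}
\Pr\{\text{collision}\}\le\frac{kB(QL+kB)}R\le\frac2n .
\end{equation}

A kept entry in a test is \emph{backed} if the fleet has already made a flagged trip with the same state and core route. Put $F:=\lceil\log_2(nQ)\rceil$. Since $Q\le2^{n^{1/3}}$, for large $n$ we have $F\le\eta L$ and $R^F\le2^L$. The first lemma limits the use of invented observations.

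\begin{lemma}\label{lem:forge}
With probability at least $1-1/n$, every test that is submitted before any collision and has more than $F$ unbacked entries would fail.
\end{lemma}

\begin{proof}
Condition on what the reduction has seen when it submits such a test. Consider an unbacked entry with state $r$ and core route $p$. At most one flagged trip has had state $r$, and it did not drive $p$. Since no route contains another, $g(r,e)$ is unseen for some $e\in p$. In the blind experiment, unseen values of $g$ are independent and uniform. Kept entries have distinct states, so the test would pass with probability at most $2^{-F}$. A union bound over the calls gives $Q2^{-F}\le1/n$.
\end{proof}

The second lemma shows that real observations cannot be arranged into a long enough chain, in any order.

\begin{lemma}\label{lem:pattern}
The probability that no collision occurs and some test with at most $F$ unbacked entries would pass is at most $2^{-L}$.
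\end{lemma}

\begin{proof}
A \emph{pattern} is a list of $L$ positions. Each position holds either the number of one of the first $KB$ trips, or a state. The trip numbers are distinct, and at most $F$ positions hold states. Let $r_i$ be the state at position $i$, or the state of the trip listed there. The pattern is \emph{realized} if, for every position $i$ that lists a trip, this trip is flagged and has core route $H(r_1,\dots,r_{i-1})$. A test as in the lemma yields a realized pattern.

Call a position that lists a trip \emph{stale} if some earlier position lists a trip from the same or a later round. The listed trips that are not stale come from strictly increasing rounds. There are at most $B$ of them, so at least $L-B-F\ge\eta L$ positions are stale.

Fix a pattern with $h$ listed trips, of which $z$ are stale. We claim that
\begin{equation}\label{eq:pattern}
\Pr\{\text{the pattern is realized and no collision occurs}\}\le\rho^hn^{-z}.
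\end{equation}
To see this, run the experiment in time order, and draw each value of $H$ only when it is needed. Each listed trip is flagged with conditional probability $\rho$. For a stale position $i$, let $b$ be the latest round of a trip listed before position $i$. We check position $i$ directly after round $b$, before any further call. At that time, both $(r_1,\dots,r_{i-1})$ and the route of the trip at position $i$ are determined.

Suppose that the listed trips so far are flagged and no collision has occurred. Then $(r_1,\dots,r_{i-1})$ contains a state from round $b$ that has appeared in no argument used by the reduction. Nor have we examined this sequence for another position, because different positions have arguments of different lengths. So $H(r_1,\dots,r_{i-1})$ is still uniform, and it equals the required route with conditional probability at most $1/n$. Multiplying these conditional probabilities proves Eq.~\ref{eq:pattern}.

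We now sum Eq.~\ref{eq:pattern} over patterns. There are at most $3^L$ ways to decide which positions hold states, stale trips and other trips. The states can be chosen in at most $R^F\le2^L$ ways. The trips that are not stale are specified by choosing at most one trip per round, so they contribute total weight at most $(1+\rho K)^B\le(1+k)^L$. Each stale position contributes at most $KB\rho/n\le k\alpha<1$. By Eq.~\ref{eq:alpha}, the sum is at most
\[
\big(6(1+k)(k\alpha)^\eta\big)^L\le2^{-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
In a genuine run of $\A$, each trip is kept with conditional probability at least $\rho(1-L/R)\ge\rho(1-\eta)$, until $L$ trips have been kept. This process does not depend on $S$, and the test then passes. So condition (a) of Lemma~\ref{lem:wait} holds.

The experiment with zero prices agrees with the blind experiment until a test passes. By Eq.~\ref{eq:collision} and Lemmas~\ref{lem:forge} and~\ref{lem:pattern}, this happens within $B$ rounds with probability at most $3/n+2^{-L}$, which is at most $\eta$ for large $n$. In the blind experiment all routes are chosen independently of $S$. So condition (b) holds as well. Averaging the guarantee over $(g,H,S)$ and applying Lemma~\ref{lem:wait} gives $\Gamma\ge c_\lambda\sqrt{Kn}$.
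\end{proof}

\section{Conclusion}

We determined how far the queue-based fleet guarantee of \cite{akerblom,joulani} can be improved on padded networks. For independent edges, the number of routes can be replaced by the number of edges. For dependent edges and long horizons, the term $K|\cP|$ is optimal up to a constant. A fixed multiplicative loss between $1$ and $K$ reduces the dependence on $|\cP|$ to a square root and no further, up to factors polynomial in $|\cE|$.

Two cases remain open. We do not know whether Theorem~\ref{thm:binary} extends to reductions with unrestricted access to the base algorithm. Our lower bounds also do not cover jointly Gaussian edges with an unknown covariance matrix.

\appendix
\section{Notation}\label{sec:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\cE$, $\cP$, $\cP_0$ & Edges, routes, and routes of the core\\
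$K$, $T$ & Number of vehicles and number of rounds\\
$\A$, $\pi$, $\nu$ & Base algorithm, fleet policy and environment\\
$\lambda$, $\Gamma$ & Multiplicative and additive terms of a guarantee\\
$Q$ & Number of calls to the base algorithm\\
$\ell$ & Length of the access path\\
$n$ & $\min\{T,|\cP_0|\}$\\
$L$ & Length of the chain in a lower bound\\
$\rho$ & Probability that a trip on the chain is informative\\
$\delta$, $\delta'$ & Price differences at the junction\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
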